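# A METHOD OF CENTERS CAN BE ARBITRARILY FASTER THAN ITS GENERALIZED QUADRATIC PROGRAMMING CORRECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Wiest and Polak corrected the search direction of the Polak-Mayne-Trahan (PMT) method of centers and obtained a better bound on the rate of convergence. We ask whether the correction improves the rate itself. We study feasible sequences converging to a point that satisfies the Mangasarian-Fromovitz condition and a strong second-order condition. Suppose that the cost multipliers, and the multiplier-weighted means of the constraint Hessians, lie below explicit thresholds. Then the cost convergence ratio of the PMT method is exactly one minus the smallest cost multiplier, however curved the individual constraints are. Under strict complementarity and a condition on the curvature parameter, the corrected method is slowed by any strongly curved active constraint whenever it approaches the solution tangentially. On a family of convex problems in three variables, with equal parameters and for sequences avoiding one plane, the PMT ratio is 1/2 while the ratio of the corrected method comes arbitrarily close to 1.

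**KEY WORDS**

Method of centers, generalized quadratic program, moving balls, rate of convergence, lower bounds.

## 1. INTRODUCTION

This paper compares two feasible descent methods for the problem

$$\min\{f^0(x)\mid f^j(x)\le 0,\ j\in\underline p\},\qquad \underline p\triangleq\{1,\dots,p\},\tag{1.1}$$

with smooth functions $f^j:\mathbb R^n\to\mathbb R$. The first is the PMT method [Pol.1], which descends from Huard's method of centers [Hua.1] through [Pir.1]. The second, due to Wiest and Polak [Wie.1], corrects the PMT direction so that, near a strictly complementary solution, it solves a generalized quadratic program (GQP). Both methods model every function by a quadratic with Hessian $\gamma\,\mathrm{Id}$.

For a feasible sequence converging to a solution $\hat x$, put $\delta_i=f^0(x_i)-f^0(\hat x)$. Its *cost convergence ratio* and *root ratio* are

$$q\triangleq\limsup_{i\to\infty}\delta_{i+1}/\delta_i,\qquad r\triangleq\limsup_{i\to\infty}\delta_i^{1/i}.\tag{1.2}$$

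Always $r\le q$. For $r$ near 1, the number of iterations per digit of accuracy is roughly proportional to $1/(1-r)$.

In this introduction, suppose that the normalized Fritz John multiplier is unique, with cost component $\mu^0$. Let $m$ and $\bar m$ bound the Hessian of the Lagrangian from below and above on the tangent subspace. Let $M$ exceed $\gamma$ and the norms of all the individual Hessians. With line search parameters $\alpha,\beta$, and with $m<\gamma$, Theorems 2.3 and 5.2 of [Wie.1] give

$$q\le 1-\alpha\beta\mu^0\frac mM\quad\text{(PMT)},\qquad q\le 1-\beta\frac mM\quad\text{(GQP, under strict complementarity)}.\tag{1.3}$$

These bounds, together with experiments, led Wiest and Polak to regard the correction as an acceleration. However, both are upper bounds. The correction uses up at once the slack that the PMT direction leaves in the constraints, and it is natural to ask whether that slack was really being wasted.

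We show that it need not be. The slack can accumulate, relative to the squared length of the search direction, until the line search no longer detects the curvature of any individual constraint. Under the Mangasarian-Fromovitz condition and the second-order condition of [Wie.1], we prove the following.

1. The PMT method satisfies $r\le 1-(\beta/M)\min\{\alpha\gamma\mu^0,m\}$. For the root ratio, the product in (1.3) thus becomes a minimum (Theorem 3.1).

2. Suppose that $(1-m/\gamma)^2$ and $(1-\bar m/\gamma)^2$ are less than $1-\mu^0$, and that the multiplier-weighted mean of the constraint Hessians is less than $2\gamma$ on the tangent subspace. Then the PMT method eventually takes unit steps and $\delta_{i+1}/\delta_i\to1-\mu^0$, whatever $M$ is (Theorem 4.1). Neither hypothesis can be deleted (Section 6).

3. Under strict complementarity, the same mean curvature condition, and $\gamma\ge\bar m$, the PMT method has $1/(1-r)=O(\max\{1/\mu^0,\ \gamma/m,\ \mu^0M/m\})$ (Theorem 4.2). The constant depends only on $\alpha$, $\beta$ and the margin in the curvature condition. By comparison, (1.3) gives $O(M/(\mu^0m))$.

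4. Suppose that strict complementarity holds, that $\gamma>2\bar m$, and that some active constraint has curvature at least $M_*$ on the tangent subspace. Then every GQP sequence that approaches $\hat x$ tangentially has $r\ge1-3\bar m/M_*$ (Theorem 5.1).

The first two results are proved without strict complementarity or uniqueness of multipliers.

Linear convergence of methods of centers was established in [Pir.1, Cha.1, Mif.1]. The number $1-\mu^0$ is the ratio associated with Huard's conceptual method, which solves a nonlinear minimax problem at every iteration (see [Pir.1]). We know of no earlier proof that the one-step implementation attains it. The GQP subproblem reappeared in the moving balls method [Aus.1]. The analyses of that method in [Aus.1, Bol.1, Yu.1, Xu.1] give upper bounds on its rate, and Theorem 5.1 adds a lower bound for its unit-step forms.

Rates that depend only on the reduced Hessian of the Lagrangian are classical for methods that follow the constraint surface [Lue.1]. Inward offsets are used deliberately, together with second-order corrections, to obtain unit steps in [Pan.1]. Our point is that the unmodified PMT method, searching along straight lines, can create a sufficient offset by itself.

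Section 2 collects local estimates. Sections 3 and 4 treat the PMT method, Section 5 contains the lower bounds, and Section 6 gives examples.

## 2. PROPERTIES OF THE PMT SEARCH DIRECTION

Only feasible iterates (phase II) are considered. Given $\gamma>0$, define

$$\tilde f^0(h\mid x)\triangleq\langle\nabla f^0(x),h\rangle+\tfrac12\gamma\|h\|^2,\qquad \tilde f^j(h\mid x)\triangleq f^j(x)+\langle\nabla f^j(x),h\rangle+\tfrac12\gamma\|h\|^2,\quad j\in\underline p.\tag{2.1}$$

**Algorithm 2.1 (PMT):**

*Data:* a feasible $x_0$; $\alpha,\beta\in(0,1)$; $\gamma>0$.

*Step 1:* Find the minimizer $h(x_i)$ and the minimum value $\theta(x_i)\le0$ of $\max_{0\le j\le p}\tilde f^j(\cdot\mid x_i)$.

*Step 2:* Let $\lambda_i$ be the largest $\lambda\in\{1,\beta,\beta^2,\dots\}$ such that $x_i+\lambda h(x_i)$ is feasible and $f^0(x_i+\lambda h(x_i))-f^0(x_i)\le\alpha\lambda\theta(x_i)$.

*Step 3:* Put $x_{i+1}=x_i+\lambda_ih(x_i)$ and repeat. □

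Fix a feasible point $\hat x$. Write $a^j=\nabla f^j(\hat x)$, $F^j=\nabla^2f^j(\hat x)$, and $I=\{0\}\cup\{j\in\underline p\mid f^j(\hat x)=0\}$. Let $\Sigma$ be the unit simplex in $\mathbb R^{p+1}$. Sums without limits run over $0\le j\le p$. Define

$$U\triangleq\Big\{\nu\in\Sigma\ \Big|\ \sum\nu^ja^j=0,\ \ \nu^j=0\text{ for }j\notin I\Big\},\qquad L_\nu\triangleq\sum\nu^jF^j,$$

$$\hat J\triangleq\{j\in I\mid \nu^j>0\text{ for some }\nu\in U\},\qquad H\triangleq\{v\mid\langle a^j,v\rangle=0\ \ \forall j\in\hat J\}.$$

Let $P$ be the orthogonal projector onto $H$, and let $P^\perp=\mathrm{Id}-P$.

**Assumption 2.1:** (i) *The functions $f^j$ are twice continuously differentiable.* (ii) *The set $U$ is nonempty and the Mangasarian-Fromovitz condition holds at $\hat x$.* (iii) *There are $0<m\le\bar m$ such that $m\|v\|^2\le\langle v,L_\nu v\rangle\le\bar m\|v\|^2$ for all $v\in H$ and $\nu\in U$.* □

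This assumption is in force throughout. Let $\underline\mu^0$ and $\bar\mu^0$ be the least and greatest values of $\nu^0$ on $U$. By (ii), $\underline\mu^0>0$. Fix $M>\max\{\gamma,\|F^0\|,\dots,\|F^p\|\}$, and put

$$\rho\triangleq\max\{|1-m/\gamma|,\ |1-\bar m/\gamma|\},\qquad\kappa\triangleq1-\rho^2.\tag{2.2}$$

*Strict complementarity* means that $\nu^j>0$ for all $j\in I$ and $\nu\in U$. In that case $\hat J=I$. Moreover $U$ is a single point $\hat\mu$, since a line through two points of $U$ would meet $U$ at a point with a zero component in $I$.

A sequence is *admissible* if its points are feasible, differ from $\hat x$, and converge to $\hat x$. For feasible $x$ and $\nu\in\Sigma$ we write

$$e=x-\hat x,\qquad\delta=f^0(x)-f^0(\hat x),\qquad\sigma_\nu(x)=-\sum_{j\in\underline p}\nu^jf^j(x)\ge0.$$

A subscript $i$ denotes evaluation at $x_i$. The symbols $O$ and $o$ refer to $x\to\hat x$ through feasible points. They are uniform in the multipliers and in $\lambda\in(0,1]$. The letter $C$ denotes various constants.

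**Lemma 2.1:** (a) *If $t\ge0$ and $\langle a^j,z\rangle\le t$ for all $j\in\hat J$, then $\|P^\perp z\|\le Ct$.*

(b) *For feasible $x\neq\hat x$ near $\hat x$, we have $\delta>0$, $\|e\|^2=O(\delta)$ and $P^\perp e=O(\delta)$. Moreover $\sigma_\nu(x)=\nu^0\delta+O(\|e\|^2)$ for $\nu\in U$.*

**Proof:** (a) Since $U$ is convex, some $\nu\in U$ has support $\hat J$. From $\sum\nu^j\langle a^j,z\rangle=0$ we get $\langle a^j,z\rangle\ge-t/\nu^j$ for $j\in\hat J$. These vectors $a^j$ span $H^\perp$.

(b) For $\nu\in U$, Taylor's formula gives

$$\nu^0\delta-\sigma_\nu(x)=\tfrac12\langle e,L_\nu e\rangle+o(\|e\|^2),\tag{2.3}$$

which proves the last claim. By feasibility and (a), $\|P^\perp e\|\le C(|\delta|+\|e\|^2)$. Also $\langle e,L_\nu e\rangle\ge m\|e\|^2-C\|e\|\,\|P^\perp e\|$. Hence (2.3) yields $\nu^0\delta+C\|e\|\,|\delta|\ge\frac14m\|e\|^2$ near $\hat x$. The other claims follow. □

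We use two consequences repeatedly. First, terms that are $o(\|e\|^2)$ or $O(\|e\|\delta)$ are $o(\delta)$. Second, suppose that $v,v'=O(\|e\|)$ and $P^\perp v,P^\perp v'=O(\delta)$. Then replacing $v,v'$ by $Pv,Pv'$ in a bounded bilinear form changes its value by $o(\delta)$.

Write $h=h(x)$ and $\theta=\theta(x)$. The optimality conditions in Step 1 provide $\mu\in\Sigma$ such that

$$\gamma h=-\sum\mu^j\nabla f^j(x),\qquad \tilde f^j(h\mid x)\le\theta,\ \text{ with equality if }\mu^j>0.\tag{2.4a}$$

Averaging the equalities with the weights $\mu^j$ gives

$$|\theta|=\sigma_\mu(x)+\tfrac12\gamma\|h\|^2.\tag{2.4b}$$

Part (c) of the next lemma is a local form of the gradient mapping inequality for max functions [Nes.1, Section 2.3].

**Lemma 2.2:** *Let $x$ be feasible and near $\hat x$, and put $z=e+h$. Then*

(a) $|\theta|\le\underline\mu^0\delta+O(\|e\|^2)$;

(b) *$h=O(\|e\|)$, $P^\perp h=O(\delta)$, $\mu^j=0$ for $j\notin I$, and $\mu-\nu=O(\|e\|)$ for some $\nu\in U$ depending on $x$;*

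(c) $\frac12\gamma\|z\|^2\le|\theta|-\underline\mu^0\delta+\frac12(\gamma-m)\|e\|^2+o(\delta)$;

(d) $\|z\|^2\le\rho^2\|e\|^2+o(\delta)$.

**Proof:** (a) For every $\nu\in U$,

$$\theta\ge\min_{v}\sum\nu^j\tilde f^j(v\mid x)=-\sigma_\nu(x)-\frac1{2\gamma}\Big\|\sum\nu^j\nabla f^j(x)\Big\|^2=-\nu^0\delta+O(\|e\|^2).$$

(b) By (a) and (2.4b), $\theta\to0$ and $h\to0$. Hence $\mu^j=0$ for $j\notin I$. By (2.4a), the vector $g\triangleq\sum\mu^ja^j$ is $O(\|h\|+\|e\|)$. Theorem A.1 of the Appendix then gives $\nu\in U$ with $\mu-\nu=O(\|h\|+\|e\|)$.

The quadratic $\sum\mu^j\tilde f^j(\cdot\mid x)$ has Hessian $\gamma\,\mathrm{Id}$, minimizer $h$ and minimum value $\theta$. Evaluating it at $-e$ and using Taylor's formula, we find

$$\theta+\tfrac12\gamma\|z\|^2=-\mu^0\delta-\tfrac12\langle e,L_\mu e\rangle+\tfrac12\gamma\|e\|^2+o(\|e\|^2).\tag{2.5}$$

Now $\mu^0\ge\underline\mu^0-O(\|h\|+\|e\|)$ and $\delta=O(\|e\|)$. Thus (a) and (2.5) give $\|z\|^2\le C\|e\|(\|e\|+\|h\|)$. It follows that $h=O(\|e\|)$, and so $\mu-\nu=O(\|e\|)$.

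Next,

$$\langle a^0,z\rangle=\tilde f^0(h\mid x)+\delta+O(\|e\|^2),\qquad\langle a^j,z\rangle=\tilde f^j(h\mid x)+O(\|e\|^2),\quad j\in I\setminus\{0\}.\tag{2.6}$$

All these numbers are at most $C\delta$. By Lemma 2.1, $P^\perp z=O(\delta)$, and therefore $P^\perp h=O(\delta)$.

(c) In (2.5), use $\mu^0\ge\underline\mu^0-o(1)$ and $\langle e,L_\mu e\rangle\ge m\|e\|^2-o(\delta)$.

(d) We have $\langle a^j,z\rangle=O(\delta)$ for $j\in\hat J$, because $P^\perp z=O(\delta)$. The same holds when $\mu^j>0$, by (2.4a), (2.6) and (a). Hence

$$\langle g,z\rangle=\sum(\mu^j-\nu^j)\langle a^j,z\rangle=o(\delta).$$

Expanding (2.4a) gives

$$\gamma h=-g-L_\nu e+o(\|e\|).\tag{2.7}$$

Consequently

$$\|z\|^2=\langle Pz,(\mathrm{Id}-L_\nu/\gamma)Pe\rangle+o(\delta)\le\rho\|z\|\,\|e\|+o(\delta)\le\tfrac12\|z\|^2+\tfrac12\rho^2\|e\|^2+o(\delta).\qquad\square$$

For $j\in\underline p$ and any direction $v$ tending to zero with $e$, Taylor's formula reads

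$$f^j(x+\lambda v)=(1-\lambda)f^j(x)+\lambda\tilde f^j(v\mid x)-\tfrac12\lambda\gamma\|v\|^2+\tfrac12\lambda^2\big[\langle v,F^jv\rangle+o(\|v\|^2)\big].\tag{2.8}$$

It also holds for $j=0$, with $f^0(\cdot)$ replaced by $f^0(\cdot)-f^0(x)$. Thus, near $\hat x$, both tests in Step 2 are passed whenever

$$\lambda M\|h\|^2\le\gamma\|h\|^2+2(1-\alpha)|\theta|.\tag{2.9}$$

In particular, $\lambda_i\ge\beta\gamma/M$ for all large $i$ along an admissible sequence.

## 3. A BOUND ON THE ROOT RATIO

The first bound in (1.3) measures progress by the cost alone. A step that gains little in cost may still reduce the distance to $\hat x$, so we keep track of both.

**Theorem 3.1:** *Suppose that Assumption 2.1 holds and that Algorithm 2.1 constructs an admissible sequence. Let $\lambda_*=\liminf\lambda_i$. Then*

$$r\le1-\lambda_*\min\{\alpha\underline\mu^0,\ m/\gamma\}\le1-\frac\beta M\min\{\alpha\gamma\underline\mu^0,\ m\}.\tag{3.1}$$

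**Proof:** Let $\Phi_i=\delta_i/\alpha+\frac12\gamma\|e_i\|^2$. Step 2 gives $\delta_{i+1}\le\delta_i-\alpha\lambda_i|\theta_i|$. By convexity,

$$\|e_{i+1}\|^2\le(1-\lambda_i)\|e_i\|^2+\lambda_i\|e_i+h_i\|^2.\tag{3.2}$$

When Lemma 2.2(c) is inserted, the terms in $\theta_i$ cancel, leaving

$$\Phi_{i+1}\le\Phi_i-\lambda_i\big(\underline\mu^0\delta_i+\tfrac12m\|e_i\|^2\big)+o(\delta_i)\le\big(1-\lambda_i\min\{\alpha\underline\mu^0,m/\gamma\}+o(1)\big)\Phi_i.$$

Since $\delta_i\le\Phi_i$ and $\lambda_*\ge\beta\gamma/M$, (3.1) follows. □

When $m\le\alpha\gamma\underline\mu^0$, the root ratio of the uncorrected method therefore satisfies the GQP bound in (1.3).

## 4. ACCUMULATION OF SLACK AND THE EXACT RATIO

Define

$$\sigma(x)\triangleq\min_{\nu\in U}\sigma_\nu(x),\qquad G_\nu\triangleq\sum_{j\in\underline p}\nu^jF^j.$$

By Lemma 2.1(b),

$$\sigma=O(\delta),\qquad\delta=O(\sigma+\|e\|^2).\tag{4.1}$$

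**Assumption 4.1:** *There is $\omega\in(0,1-\bar\mu^0]$ such that $\langle v,G_\nu v\rangle\le2(1-\nu^0-\omega)\gamma\|v\|^2$ for all $v\in H$ and $\nu\in U$.* □

This says that the weighted mean $G_\nu/(1-\nu^0)$ of the constraint Hessians is less than $2\gamma$ on $H$. It holds, for example, with $\omega=\frac12-\bar\mu^0$ if $F^0$ is positive semidefinite on $H$, $\gamma\ge\bar m$ and $\bar\mu^0<\frac12$.

**Lemma 4.1:** *Let $x$ be feasible and near $\hat x$. Then*

$$|\theta|\ge\sigma+\tfrac12\gamma\|h\|^2-o(\delta).\tag{4.2a}$$

*If Assumption 4.1 holds and $\rho<1$, then $\delta=O(\sigma+\|h\|^2)$ and, for $\lambda\in(0,1]$,*

$$\sigma(x+\lambda h)\ge(1-\lambda\bar\mu^0)\sigma+\lambda\omega\gamma\|h\|^2-o(\sigma+\|h\|^2).\tag{4.2b}$$

**Proof:** Take $\nu$ from Lemma 2.2(b). For $j\in\hat J\setminus\{0\}$ we have $f^j(x)=O(\delta)$. For $j\notin\hat J$ we have $\nu^j=0$ and $-\mu^jf^j(x)\ge0$. Hence $\sigma_\mu\ge\sigma_\nu-O(\|e\|\delta)$, and (2.4b) gives (4.2a).

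By Lemma 2.2(d),

$$\kappa\|e\|^2\le\|e\|^2-\|e+h\|^2+o(\delta)\le2\|e\|\,\|h\|+o(\delta).$$

As $\kappa>0$, this implies $\|e\|^2\le C\|h\|^2+o(\delta)$. With (4.1), we obtain $\delta=O(\sigma+\|h\|^2)$.

Now let $\nu\in U$ be arbitrary. Multiply (2.8), with $v=h$, by $-\nu^j$ and sum over $j\in\underline p$. Using $\tilde f^j(h\mid x)\le\theta$, $\sigma_\nu\ge\sigma$ and (4.2a), we get

$$\sigma_\nu(x+\lambda h)\ge(1-\lambda\nu^0)\sigma+\lambda(1-\nu^0)\gamma\|h\|^2-\tfrac12\lambda^2\langle h,G_\nu h\rangle-o(\delta).\tag{4.3}$$

Since $P^\perp h=O(\delta)$ and $1-\nu^0-\omega\ge0$,

$$\tfrac12\lambda^2\langle h,G_\nu h\rangle\le\lambda(1-\nu^0-\omega)\gamma\|h\|^2+o(\delta).$$

Substituting this in (4.3) and minimizing over $\nu$ gives (4.2b). □

**Theorem 4.1:** *Suppose that Assumptions 2.1 and 4.1 hold, that*

$$\rho^2<1-\bar\mu^0,\tag{4.4}$$

*and that Algorithm 2.1 constructs an admissible sequence. Then* (a) *$\|e_i\|^2/\delta_i\to0$,* (b) *$\lambda_i=1$ for all large $i$, and* (c)

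$$\lim_{i\to\infty}\frac{f^0(x_{i+1})-f^0(\hat x)}{f^0(x_i)-f^0(\hat x)}=1-\underline\mu^0.\tag{4.5}$$

**Proof:** (a) Choose $\eta$ with $\bar\mu^0<\eta<\kappa$. The step sizes are eventually at least $\beta\gamma/M$, so the error term in (4.2b) can be absorbed. For large $i$,

$$\sigma_{i+1}\ge(1-\lambda_i\eta)\sigma_i+\tfrac12\lambda_i\omega\gamma\|h_i\|^2.$$

The right side is positive because $0<\delta_i=O(\sigma_i+\|h_i\|^2)$. On the other hand, (3.2), Lemma 2.2(d) and (4.1) give

$$\|e_{i+1}\|^2\le(1-\lambda_i\kappa)\|e_i\|^2+o(\sigma_i+\|e_i\|^2).$$

Hence $\xi_i\triangleq\|e_i\|^2/\sigma_i$ satisfies

$$\xi_{i+1}\le\Big[\frac{1-\lambda_i\kappa}{1-\lambda_i\eta}+o(1)\Big]\xi_i+o(1).$$

The quotient is at most $1-(\kappa-\eta)\beta\gamma/M<1$. Therefore $\xi_i\to0$, and (a) follows from $\sigma_i=O(\delta_i)$.

(b) By (a) and Lemma 2.2(a)-(c), $\|h_i\|^2=o(\delta_i)$ and $|\theta_i|=\underline\mu^0\delta_i+o(\delta_i)$. Thus (2.9) eventually holds with $\lambda=1$.

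(c) By Lemma 2.2(b), the multiplier in (2.4a) has $\mu^0>0$ near $\hat x$. So $\tilde f^0(h_i\mid x_i)=\theta_i$, and

$$\delta_{i+1}=\delta_i+\theta_i+O(\|h_i\|^2)=(1-\underline\mu^0)\delta_i+o(\delta_i).\qquad\square$$

The hypotheses can often be arranged by scaling the cost. The resulting ratio depends only on the conditioning of the Lagrangian.

**Corollary 4.1:** *Suppose that Assumption 2.1 holds with $U=\{\hat\mu\}$, $a^0\ne0$ and $H\neq\{0\}$, and that $F^0$ is positive semidefinite on $H$. Let $\chi$ be the condition number of $L_{\hat\mu}$ on $H$, and let $\max\{\frac12,(1-1/\chi)^2\}<q_0<1$. Then there are $c,\gamma>0$ such that every admissible sequence constructed by Algorithm 2.1 for the cost $cf^0$ satisfies $\delta_{i+1}/\delta_i\to q_0$.*

**Proof:** The multiplier of the scaled problem is proportional to $(\hat\mu^0/c,\hat\mu^1,\dots,\hat\mu^p)$, so $H$ and $\chi$ are unchanged. Since $a^0\neq0$, we can choose $c$ to make the cost multiplier equal to $1-q_0$. Let $\gamma$ be the largest eigenvalue on $H$ of the scaled Lagrangian Hessian. Then $\rho=1-1/\chi$, so (4.4) holds. Assumption 4.1 holds with $\omega=q_0-\frac12$. □

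When (4.4) fails, the slack still lengthens the steps. We quantify this under strict complementarity. Put $A\triangleq PL_{\hat\mu}P/\gamma$. Since now $Pg=0$, (2.7) and Lemmas 2.1 and 2.2 give

$$h=-Ae+O(\delta)+o(\|e\|).\tag{4.6a}$$

Moreover $\mu^j>0$ for all $j\in I$ near $\hat x$, so the derivations of (4.2a) and (4.3) yield equalities:

$$|\theta|=\sigma+\tfrac12\gamma\|h\|^2+o(\delta),\tag{4.6b}$$

$$\sigma(x+\lambda h)=(1-\lambda\hat\mu^0)\sigma+\lambda(1-\hat\mu^0)\gamma\|h\|^2-\tfrac12\lambda^2\langle h,G_{\hat\mu}h\rangle+o(\delta).\tag{4.6c}$$

**Theorem 4.2:** *Suppose that Assumptions 2.1 and 4.1 and strict complementarity hold, that $\gamma\ge\bar m$, and that Algorithm 2.1 constructs an admissible sequence. Then*

$$\frac1{1-r}\le\max\Big\{\frac1{\hat\mu^0},\ \ \frac\gamma{\alpha m},\ \ \frac{\hat\mu^0-\kappa}{2\alpha(1-\alpha)\beta\omega}\cdot\frac Mm\Big\}.\tag{4.7}$$

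**Proof:** Here $\rho=1-m/\gamma<1$ and $\kappa\ge m/\gamma$. If $\hat\mu^0<\kappa$, Theorem 4.1 applies. Suppose that $\hat\mu^0\ge\kappa$.

By (4.6a), $h_i=-Ae_i+o(\sqrt{\delta_i})$. Since $\delta_{i+1}\le\delta_i$, it follows that $h_{i+1}=(\mathrm{Id}-\lambda_iA)Ph_i+o(\sqrt{\delta_i})$. Now $\|(\mathrm{Id}-A)P\|\le\rho$. By convexity and Lemma 4.1,

$$\|h_{i+1}\|^2\le(1-\lambda_i\kappa)\|h_i\|^2+o(\sigma_i+\|h_i\|^2).\tag{4.8}$$

Fix $T>0$ with $T(\hat\mu^0-\kappa)<\omega\gamma$, and then $\eta\in(\hat\mu^0,1)$ with $T(\eta-\kappa)<\omega\gamma$. For $t\in[0,T]$, let $D_i(t)=\sigma_i-t\|h_i\|^2$. By (4.2b) and (4.8), uniformly in $t$,

$$D_{i+1}(t)-(1-\lambda_i\eta)D_i(t)\ge\lambda_i(\eta-\hat\mu^0)\sigma_i+\lambda_i[\omega\gamma-T(\eta-\kappa)]\|h_i\|^2-o(\sigma_i+\|h_i\|^2).$$

For some $c>0$ and all large $i$, the right side is at least $2c(\sigma_i+\|h_i\|^2)\ge c\|h_{i+1}\|^2$. Thus $\sigma_i\ge t\|h_i\|^2$ implies $\sigma_{i+1}\ge(t+c)\|h_{i+1}\|^2$. Starting from $t=0$, we conclude that $\sigma_i\ge T\|h_i\|^2$ for all large $i$.

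By (4.2a), eventually $|\theta_i|\ge T\|h_i\|^2$ as well. Hence (2.9) gives $\lambda_*\ge\min\{1,\,2\beta(1-\alpha)T/M\}$. Since $\hat\mu^0\ge m/\gamma$, Theorem 3.1 gives $1-r\ge\lambda_*\alpha m/\gamma$. Letting $T$ increase to $\omega\gamma/(\hat\mu^0-\kappa)\in(0,\infty]$ proves (4.7). □

## 5. LOWER BOUNDS

Throughout this section, strict complementarity holds. For feasible $x$ and positive parameters $\gamma^0,\dots,\gamma^p$, consider the generalized quadratic program

$$\min_d\Big\{\langle\nabla f^0(x),d\rangle+\tfrac12\gamma^0\|d\|^2\ \Big|\ f^j(x)+\langle\nabla f^j(x),d\rangle+\tfrac12\gamma^j\|d\|^2\le0,\ j\in\underline p\Big\}.\tag{5.1}$$

At feasible points, the method of [Wie.1] is the following.

**Algorithm 5.1 (GQP):**

*Data:* a feasible $x_0$; $\beta\in(0,1)$; $\gamma>0$.

*Step 1:* At $x=x_i$, compute $h$ and $\mu$ as in (2.4a). Let $\Pi$ be the orthogonal projector onto the orthogonal complement of the vectors $\nabla f^j(x)-\nabla f^k(x)$, where $j,k\in\underline p$ and $\mu^j,\mu^k>0$. Let $d_i$ solve (5.1), with all $\gamma^j=\gamma$, on the line $\{h+\tau\Pi(\nabla f^0(x)+\gamma h)\mid\tau\in\mathbb R\}$.

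*Step 2:* Let $\lambda_i$ be the largest $\lambda\in\{1,\beta,\beta^2,\dots\}$ such that $x_i+\lambda d_i$ is feasible and $f^0(x_i+\lambda d_i)-f^0(x_i)\le\lambda\tilde f^0(d_i\mid x_i)$.

*Step 3:* Put $x_{i+1}=x_i+\lambda_id_i$ and repeat. □

A *moving balls sequence* is a feasible sequence with $x_{i+1}=x_i+d_i$, where $d_i$ solves (5.1) at $x_i$. Its parameters $\gamma_i^j$ may be chosen by any rule from a fixed compact subinterval of $(0,\infty)$. This covers the method of [Aus.1] and, on smooth problems, the backtracking method analyzed in [Yu.1].

Part (b) of the next lemma is Lemma 5.1(b) of [Wie.1]. We include a proof because our assumptions are only local.

**Lemma 5.1:** *Suppose that $I\ne\{0\}$. Let $d$ solve (5.1) at a feasible $x$ near $\hat x$, with parameters in a fixed compact subinterval of $(0,\infty)$, and put $\Gamma=\sum\hat\mu^j\gamma^j$.*

(a) *Every constraint $j\in I\setminus\{0\}$ of (5.1) is active at $d$, and*

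$$P^\perp(e+d)=O(\|e\|^2),\qquad Pd=-PL_{\hat\mu}e/\Gamma+o(\|e\|).\tag{5.2}$$

(b) *If all $\gamma^j=\gamma$, then Step 1 of Algorithm 5.1 returns $d$.*

**Proof:** (a) At $d$, the objective and the constraint functions of (5.1) are nonpositive. Averaging them with the weights $\hat\mu^j$ gives $\frac12\Gamma\|d\|^2\le\sigma+C\|e\|\,\|d\|$, so $d\to0$.

Let $\pi\in\Sigma$ be a Fritz John multiplier of (5.1), so that

$$\sum\pi^j(\nabla f^j(x)+\gamma^jd)=0.\tag{5.3}$$

Then $\pi^j=0$ for $j\notin I$, and $\pi\to\hat\mu$ by Theorem A.1. So the constraints $j\in I\setminus\{0\}$ are active, and $\langle a^j,e+d\rangle=O(\|e\|^2+\|d\|^2)$ for these $j$. These vectors $a^j$ span $H^\perp$, so $P^\perp(e+d)=O(\|e\|^2+\|d\|^2)$. Applying $P$ to (5.3) gives the second estimate in (5.2). Hence $d=O(\|e\|)$, and the first estimate follows.

(b) The values $\tilde f^j(h\mid x)$, $j\in I\setminus\{0\}$, are equal to each other, and so are the values $\tilde f^j(d\mid x)$. Hence $\Pi(d-h)=d-h$. Put $v=\Pi(\nabla f^0(x)-\nabla f^k(x))$ for any $k\in I\setminus\{0\}$. By (2.4a) and (5.3),

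$$\gamma(d-h)=(\mu^0-\pi^0)v,\qquad\Pi(\nabla f^0(x)+\gamma h)=(1-\mu^0)v.$$

Since $\mu^0<1$, the point $d$ lies on the line in Step 1. □

**Assumption 5.1:** *Strict complementarity holds, $H\ne\{0\}$, and there are $l\in I\setminus\{0\}$ and $M_*>0$ such that $\langle v,F^lv\rangle\ge M_*\|v\|^2$ for all $v\in H$.* □

An admissible sequence is *tangential* if $P^\perp e_i=o(\|e_i\|)$. This is a hypothesis in the present section, and it is verified for the examples in Section 6. Put $b\triangleq\bar m/\gamma$.

**Lemma 5.2:** *Suppose that Assumption 5.1 holds and $b<\frac12$. Let $x_{i+1}=x_i+\lambda_id_i$ be a tangential sequence with $\lambda_i\in(0,1]$, $\liminf\lambda_i>0$ and $d_i=-Ae_i+o(\|e_i\|)$.*

(a) *For large $i$, $\|d_i\|/\|e_i\|$ is bounded above and away from zero, and $\|d_{i+1}\|\ge(1-\lambda_ib-o(1))\|d_i\|$.*

(b) *If $f^l(x_i)+\langle\nabla f^l(x_i),d_i\rangle\ge-(\frac12B+o(1))\|d_i\|^2$ for some $B>0$, then $r\ge1-3bB/M_*$.*

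**Proof:** (a) The eigenvalues of $A$ on $H$ lie in $[m/\gamma,b]$. Together with tangentiality, this gives the first claim. The second follows from $d_{i+1}=(\mathrm{Id}-\lambda_iA)d_i+o(\|e_i\|)$.

(b) Since $P^\perp d_i=o(\|d_i\|)$, we have $\langle d_i,F^ld_i\rangle\ge(M_*-o(1))\|d_i\|^2$. Put $t_i=-2f^l(x_i)/\|d_i\|^2\ge0$. Taylor's formula and (a) give

$$(1-2\lambda_ib-o(1))\,t_{i+1}\le(1-\lambda_i)t_i+\lambda_i(B-\lambda_iM_*)+o(1).$$

The quotient $(1-\lambda_i)/(1-2\lambda_ib)$ is at most $1-\lambda_i(1-2b)$, so $\{t_i\}$ is bounded. Therefore, with $\phi(\lambda)=\lambda/(1-2\lambda b)$,

$$t_{i+1}-t_i\le(B-\lambda_iM_*)\phi(\lambda_i)+o(1).\tag{5.4}$$

We claim that

$$\limsup_{N\to\infty}\frac1N\sum_{i<N}\lambda_i\le\frac B{M_*}.\tag{5.5}$$

This is trivial if $B\ge M_*$. Otherwise, since $\phi$ is increasing,

$$(B-\lambda M_*)\phi(\lambda)\le(B-\lambda M_*)\phi(B/M_*)\qquad\text{for all }\lambda\in(0,1].$$

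Summing (5.4) and using $t_N\ge0$ proves (5.5).

Finally, $\log(1-s)\ge-\frac32s$ on $[0,\frac12]$. By (a) and (5.5), $\liminf\|d_N\|^{2/N}\ge\exp(-3bB/M_*)$. The result follows because $\|d_N\|^2=O(\delta_N)$. □

**Theorem 5.1:** *Suppose that Assumptions 2.1 and 5.1 hold and that $\{x_i\}$ is tangential.*

(a) *If it is constructed by Algorithm 5.1 with $\gamma>2\bar m$, then $r\ge1-3\bar m/M_*$.*

(b) *If it is a moving balls sequence, then $r\ge1-2\bar m/(\hat\mu^lM_*)$.*

(c) *If it is constructed by Algorithm 2.1, $\hat\mu^0>2\bar m/\gamma$, and $G_{\hat\mu}$ is positive semidefinite on $H$, then*

$$\frac1{1-r}\ge\max\Big\{\frac\gamma{2\bar m},\ \ \frac{\hat\mu^0-2\bar m/\gamma}6\cdot\frac{M_*}{\bar m}\Big\}.\tag{5.6}$$

**Proof:** (a) By Lemma 5.1 and tangentiality, $d_i=-Ae_i+o(\|e_i\|)$ and $\tilde f^l(d_i\mid x_i)=0$. By (2.8), $\lambda_i\ge\beta\gamma/M$ for large $i$. Apply Lemma 5.2(b) with $B=\gamma$.

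(b) By Lemma 5.1, $d_i=-PL_{\hat\mu}Pe_i/\Gamma_i+o(\|e_i\|)$. In particular $P^\perp d_i=o(\|d_i\|)$. Since constraint $l$ of (5.1) is active,

$$0\ge f^l(x_{i+1})\ge\tfrac12(M_*-\gamma_i^l-o(1))\|d_i\|^2.$$

Thus $\Gamma_i\ge\hat\mu^lM_*-o(1)$, and $\|e_{i+1}\|\ge(1-\bar m/(\hat\mu^lM_*)-o(1))\|e_i\|$. The claim follows from $\|e_i\|^2=O(\delta_i)$.

(c) Tangentiality gives $\delta_i=\langle a^0,P^\perp e_i\rangle+O(\|e_i\|^2)=o(\|e_i\|)$. By (4.6a), Lemma 5.2 applies with $d_i=h_i$. Its part (a) gives $r\ge(1-b)^2\ge1-2b$, which is the first bound in (5.6).

Put $t_i=\sigma_i/\|h_i\|^2$. By (4.1), (4.6c) and Lemma 5.2(a),

$$(1-2\lambda_ib-o(1))\,t_{i+1}\le(1-\lambda_i\hat\mu^0+o(1))\,t_i+\lambda_i(1-\hat\mu^0)\gamma+o(1).$$

Since $\hat\mu^0>2b$, the sequence $\{t_i\}$ is bounded. With $\bar t=(1-\hat\mu^0)\gamma/(\hat\mu^0-2b)$, we then have

$$t_{i+1}-\bar t\le\frac{1-\lambda_i\hat\mu^0}{1-2\lambda_ib}(t_i-\bar t)+o(1).$$

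Hence $\limsup t_i\le\bar t$, and $\delta_i=O(\|h_i\|^2)$. By (2.4a) and (4.6b),

$$f^l(x_i)+\langle\nabla f^l(x_i),h_i\rangle=\theta_i-\tfrac12\gamma\|h_i\|^2\ge-(\bar t+\gamma+o(1))\|h_i\|^2.$$

Since $\bar t+\gamma\le\gamma/(\hat\mu^0-2b)$, Lemma 5.2(b) applies with $B=2\gamma/(\hat\mu^0-2b)$. This gives the second bound. □

Consider the case where these results and Theorem 4.2 all apply, $\bar m/m$ and $M/M_*$ are bounded, $\omega$ is bounded away from zero, and $\hat\mu^0\ge4\bar m/\gamma$. For fixed $\alpha$ and $\beta$, the upper and lower bounds then agree in order. On tangential sequences, $1/(1-r)$ has order $\max\{\gamma,\hat\mu^0M\}/m$ for the PMT method, and order at least $M/m$ for the GQP method. In this range a small cost multiplier favors the uncorrected method.

## 6. EXAMPLES

**Two-Constraint Problem:** Let $x=(w,y)$ with $w\in\mathbb R$ and $y=(y^1,y^2)\in\mathbb R^2$. Given $K\ge1$ and $u\in(0,1)$, define $K'$ by $uK+(1-u)K'=\frac23$, and consider

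$$\min\{uy^1+(1-u)y^2\mid\tfrac12Kw^2-y^1\le0,\ \ \tfrac12K'w^2-y^2\le0\}.\tag{6.1}$$

For $u=2/(3K)$ we have $K'=0$, so the problem is convex.

On the feasible set the cost is at least $w^2/3$. The feasible level sets are compact and shrink to $\hat x=0$, which is the only Fritz John point. By Theorem A.2, Algorithms 2.1 and 5.1 converge to it from every feasible point. The subspace $H$ is the $w$-axis, and

$$\hat\mu=\tfrac12(1,\,u,\,1-u),\qquad m=\bar m=\tfrac13,\qquad G_{\hat\mu}=L_{\hat\mu}.$$

Assumption 5.1 holds with $l=1$ and $M_*=K$.

**Proposition 6.1:** *Let $\{x_i\}$ be an admissible sequence for (6.1) with $w_i\ne0$ for all $i$. For any $\alpha,\beta\in(0,1)$, the following hold.*

(a) *For Algorithm 2.1 with $\gamma=1$, $\ \delta_{i+1}/\delta_i\to\frac12$.*

(b) *For Algorithm 5.1 with $\gamma=1$, $\ r\ge1-1/K$.*

(c) *For $u=\frac12$ and a moving balls sequence with $\gamma_i^0\ge1$, $\ r\ge1-8/(3K)$.*

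(d) *For Algorithm 2.1 with $\gamma=2$, $\ r\ge1-12/K$.*

*In cases* (a), (b) *and* (d)*, every feasible $x_0$ sufficiently near $0$ with $w_0\neq0$ produces such a sequence.*

**Proof:** In (a), $\rho^2=\frac49<\frac12$ and Assumption 4.1 holds with $\omega=\frac13$, so Theorem 4.1 applies. Parts (b)-(d) follow from Theorem 5.1 once we show that $\|y_i\|=o(|w_i|)$.

The $w$-component of (2.4a) or (5.3), and the convergence of the multipliers to $\hat\mu$, give

$$w_{i+1}=\Big(1-\frac{\lambda_i}{3\Gamma_i}+o(1)\Big)w_i.\tag{6.2}$$

Here $\Gamma_i=\gamma$ in (a), (b) and (d), while $\lambda_i=1$ and $\Gamma_i\ge\frac12$ in (c).

In (b) and (c), (5.2) gives $\|y_{i+1}\|\le(1-\lambda_i+o(1))\|y_i\|+o(|w_i|)$. Divide by (6.2). Since $1/(3\Gamma_i)\le\frac23$ and the step sizes are bounded away from zero, $\|y_i\|/|w_i|\to0$.

In (d), Lemma 2.1(b) and (4.1) give $\|y_i\|=O(\sigma_i+w_i^2)$. Then (4.6c) gives $\sigma_{i+1}\le(1-\frac12\lambda_i+o(1))\sigma_i+o(|w_i|)$. The factor in (6.2) is $1-\frac16\lambda_i+o(1)$. Hence $\sigma_i/|w_i|\to0$, and again $\|y_i\|=o(|w_i|)$.

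For the last assertion, the iterates stay in the feasible level set of $x_0$. If this set is small enough, the factor in (6.2) is positive on it. □

Parts (a) and (b) give the separation stated in the title, on convex problems and with equal parameters. Part (c) shows that, on the nonconvex problems with $u=\frac12$ and large $K$, choosing a separate parameter for each constraint does not remove it. In part (d), Assumption 4.1 still holds but (4.4) fails. Thus (4.4) cannot be deleted from Theorem 4.1, and doubling $\gamma$ can slow the PMT method by an arbitrarily large factor.

**One-Constraint Problem:** This example shows that Assumption 4.1 cannot be deleted either. Let $K\ge14/\beta^4$, and apply Algorithm 2.1 with $\gamma=1$ to

$$\min_{(w,y)\in\mathbb R^2}\{y-\tfrac12(K-\tfrac23)w^2\mid\tfrac12Kw^2-y\le0\}.\tag{6.3}$$

With $s=y-\frac12Kw^2$, we have $\delta=s+w^2/3$. As before, feasible sequences of the algorithm converge to the origin, $\hat\mu^0=\frac12$, and $m=\bar m=\frac13$. So (4.4) holds.

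Put $t=9s/w^2$. We claim that, near the origin, the conditions $w\neq0$ and $t\le1$ are preserved by the algorithm. Under these conditions $h=(-w/3,0)+o(|w|)$. By (4.6c), the value of $s$ at $x+\lambda h$ is $\frac19w^2S(\lambda)$, where

$$S(\lambda)=(1-\tfrac12\lambda)t+\lambda-\tfrac12K\lambda^2+o(1).$$

The accepted step $\lambda$ has $S(\lambda)\ge0$, so $\lambda\le\sqrt{5/K}<\frac35\beta^2$. The cost is concave and always passes its test. Therefore the trial step $\lambda/\beta$ was rejected because $S(\lambda/\beta)<0$. Consequently

$$S(\lambda)\le S(\lambda)-\beta^2S(\lambda/\beta)\le1-\beta^2+\lambda+o(1).$$

The next value of $t$ is $S(\lambda)/(1-\frac13\lambda+o(1))^2$. It is at most 1 near the origin, because $\frac53\sqrt{5/K}<\beta^2$. This proves the claim.

A sequence started at a boundary point $x_0\ne0$ near the origin therefore has $\lambda_i\le\sqrt{5/K}$ for all $i$. Its root ratio is at least $1-2/\sqrt K$.

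## 7. CONCLUSION

Neither method is always the faster one. Under the hypotheses of Theorem 4.1 and of the GQP bound in (1.3), the correction is a strict improvement whenever $\hat\mu^0<\beta m/M$. When one active constraint is much more curved than the Lagrangian, however, the correction can increase the number of iterations per digit by an arbitrarily large factor, because it removes the slack that would have permitted unit steps.

These results are asymptotic and concern feasible sequences. We have not bounded the number of iterations that precede the unit steps, and this number may grow with $M$. The lower bounds assume tangential approach. They also leave open the exact order of the PMT rate for $\hat\mu^0$ at and just above the threshold $\kappa$.

## 8. APPENDIX

The first theorem is the case of Hoffman's error bound that we use.

**Theorem A.1 [Hof.1]:** *If $U\neq\emptyset$, there is a constant $C$ such that $\operatorname{dist}(\mu,U)\le C\|\sum\mu^ja^j\|$ for every $\mu\in\Sigma$ with $\mu^j=0$ for $j\notin I$.* □

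**Theorem A.2 [Wie.1, Theorems 2.1, 2.2 and 5.1(a)]:** *Let the functions $f^j$ be continuously differentiable, and let Algorithm 2.1 or 5.1 start at a feasible point. Then every accumulation point of the iterates is a feasible Fritz John point of (1.1).* □
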